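# The Exact Measurement Threshold of k-bit Hamming Compressed Sensing with Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A unit vector in $\mathbb R^n$ is observed through $m$ noiseless Gaussian measurements and a fixed $k$-level quantizer. The task is to name the bin of each coordinate lying farther than $\Delta$ from the boundaries of a signal quantizer. For $n\to\infty$ and any sequence $\Delta\to0$, we find an explicit threshold $m_*$. With $(1+\varepsilon)m_*$ measurements, decoding succeeds with probability tending to one for any given signal and signal quantizer. With $(1-\varepsilon)m_*$, the worst-case success probability of every decoder tends to zero. The same threshold governs estimation to within $\Delta$ in $\ell_\infty$, and one formula covers $m\ll n$, $m\asymp n$ and $m\gg n$. We also find the exact worst-case exponent of the failure probability at one coordinate, when this exponent diverges and is $o(\min\{m,n\})$. For $m\asymp n$, this last result requires the coordinate to be $o(1)$.**

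## I. Introduction

Compressed sensing [1], [2] reconstructs a signal from linear measurements. In a digital system, both the measurements and the output are quantized. Hamming compressed sensing (HCS), due to Zhou and Tao [3], [4], therefore asks for the quantized signal directly and does not require sparsity.

The main theorem of [4] bounds the failure probability of a histogram decoder at one coordinate by $\exp(-(\sqrt m\,t-1)^2)$. Its corollary asks for $m\ge t^{-2}(\sqrt{\log(n/\eta)}+1)^2$ to recover all coordinates with probability $1-\eta$. Here $t$ is a gap between histogram distances. It is $O(\Delta)$ for a coordinate at distance $\Delta$ from a boundary that stays away from $\pm1$. Thus the exponent is $O(m\Delta^2)$, and the measurement count is at least of order $\Delta^{-2}\log n$. No converse is given.

Other work answers related questions. Slawski and Li [6] compute the coordinate variance of the linear decoder of [5] and optimize the quantizer for it. Nonlinear decoders reach $\ell_2$ error of order $n/m$, up to logarithms [7], [8]. For fixed $m/n$, Barbier et al. [10] determine the Bayes mean squared error, confirming predictions such as [9]. Sáenz and Sur [11] describe posterior marginals in generalized linear models in that regime. For arbitrary nonadaptive unquantized measurements with $m\le n^a$, $a<1$, Kunsch and Wnuk [12] show that the optimal $\ell_\infty$ error has order $\min\{1,\sqrt{(\log n)/m}\}$. Sharp support recovery thresholds are known in the Gaussian sequence model [13] and in some sparse one-bit models [14]. These results do not give the best worst-case tail probability of a coordinate, which is what HCS needs.

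This paper determines that tail in terms of one function $H$ of the quantizer, defined in (2). There are three contributions.

1) We find the sharp threshold for recovering all coordinates (Theorem 4):
$$
m_*=\frac{n(1-v_*)}{H(v_*)},\qquad v_*=\frac{n\Delta^2}{n\Delta^2+\Lambda},\qquad \Lambda=\frac{(\sqrt{\log n}+\sqrt{\log N})^2}{2},\tag{1}
$$
where $N=\min\{n,\Delta^{-2}\}$ and $\Delta\to0$.

2) We show that the optimal exponent at one coordinate is $m\Delta^2H(v)/(2v)$, where $n(1-v)=mH(v)$, in the range stated in the abstract (Theorem 3). For $m\gg n$, this exceeds the exponent of [4] by a factor of order at least $m/n$.

3) Both converses hold for all decoders and match the upper bounds in the leading constant.

Optimality is for Gaussian matrices, in the worst case over unit signals and signal quantizers. The equation $n(1-v)=mH(v)$ is the known fixed-point equation of [9], [10]. The combination $\sqrt{\log n}+\sqrt{\log N}$ is familiar from [13].

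## II. Quantization and Effective Noise

Let $\Phi\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1)$ entries, rows $\Phi_i$ and columns $\Phi^j$. Fix $k\ge2$ and $-\infty=q_1<\dots<q_{k+1}=\infty$. Put $Q(z)=l$ for $z\in I_l=[q_l,q_{l+1})$. A decoder sees $\Phi$ and
$$y_i=Q(\langle\Phi_i,x\rangle),\qquad x\in\mathbb S^{n-1}.$$
A *signal quantizer* $Q_s$ is any partition of $\mathbb R$ into finitely many intervals. The *margin* of $x_j$ is its distance to the boundaries of $Q_s$. Positive constants $c,C$ may depend on $Q$ and on other fixed parameters, but not on $m$, $n$ or $x$.

Let $\varphi$ and $F$ be the standard normal density and distribution function. For $0<v\le1$, take independent $\omega\sim\mathcal N(0,1-v)$ and $\xi\sim\mathcal N(0,1)$. With $z=\omega+\sqrt v\,\xi$ and $t_l=(q_l-\omega)/\sqrt v$, define
$$
H(v)=\mathbb E\big(\mathbb E[\xi\mid\omega,Q(z)]\big)^2=\mathbb E\sum_{l=1}^k\frac{(\varphi(t_l)-\varphi(t_{l+1}))^2}{F(t_{l+1})-F(t_l)}.\tag{2}
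$$
Set $H(0)=0$ and
$$
\kappa=\sum_{l=2}^k\varphi(q_l)\int_{\mathbb R}\frac{\varphi(t)^2}{F(t)F(-t)}\,dt .
$$
The integral is approximately $1.806$.

We use three standard facts.

**(F1)** Let $\nu$ be a *conditioned Gaussian*, meaning a standard Gaussian conditioned on a convex set of positive measure. Then $\operatorname{Var}_\nu f\le\mathbb E_\nu\|\nabla f\|^2$, so the covariance is at most $I$. Every 1-Lipschitz $f$ satisfies $\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}\le e^{t^2/2}$. Also, $W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu)$ for all $\nu'$ [16].

**(F2)** Marginals of $\nu$ are log-concave. A log-concave density $p$ on $[0,\infty)$ has $p(0)\int tp(t)\,dt\le1$, because its hazard rate increases. A centered log-concave density of variance $\sigma^2$ is at most $C\sigma^{-1}e^{-c|t|/\sigma}$ [17]. If log-concave densities converge weakly to a nondegenerate normal density, they converge uniformly and in exponentially weighted $L^1$ [18].

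**(F3)** $\mathbb E_{P'}f\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^f$.

**Lemma 1. (Information function)** *$H$ is continuous, positive and nondecreasing on $(0,1]$. Moreover, $H\le1$ and $H(v)\sim\kappa\sqrt v$ as $v\to0$.*

*Proof:* The sum in (2) is continuous and lies in $(0,1]$, which gives continuity, positivity and $H\le1$. Where $q_l$ is the threshold nearest to $\omega$, substitute $\omega=q_l+\sqrt v\,t$. The sum tends to $\varphi(t)^2/(F(t)F(-t))$ and is at most $Ce^{-ct^2}$. Dominated convergence gives the asymptotics.

Observing $\omega$ is equivalent to observing $z$ in Gaussian noise at signal-to-noise ratio $\gamma=1/v-1$. Put $R=\operatorname{Var}(z\mid\omega,Q(z))$, so that $H=1-(1+\gamma)\mathbb ER$. The derivative formula of [19], applied within each bin, is $\frac{d}{d\gamma}\mathbb ER=-\mathbb ER^2$. By (F1), $R\le1/(1+\gamma)$. Hence $dH/d\gamma=-\mathbb ER+(1+\gamma)\mathbb ER^2\le0$. ■

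**Definition 1. (Effective noise)** *Let $v\in(0,1)$ be the unique solution of $n(1-v)=mH(v)$, and set*
$$\tau^2=\frac{v}{n(1-v)}=\frac{v}{mH(v)}.$$

By Lemma 1, $\tau^2\le C/m$, and
$$
\tau^2\sim\frac1{mH(1)}\quad(m/n\to0),\qquad \tau^2\sim\frac{n}{\kappa^2m^2}\quad(m/n\to\infty).\tag{3}
$$

## III. Distribution of the Signal in Its Cell

The measurements confine the signal to a polyhedral cell. We need the spread of this cell with exponentially high probability, including when $m/n\to\infty$. We obtain it by a cavity argument, a method developed rigorously in [15].

**Definition 2. (Local model)** *Let $E\subseteq\mathbb R^n$ be a subspace of dimension $r\to\infty$, and let $w\in E$ or $w\perp E$. The signal is*
$$X=w+sg/\sqrt r,\qquad g\sim\mathcal N(0,I_E),$$
*where $ms/r\to\beta\in(0,\infty)$. We allow two cases:*

*(i) $w=0$ and $s=1$, in which case put $h=H$;*

*(ii) $\|w\|\to1$ and $s\to0$, in which case put $h(V)=\kappa\sqrt V$.*

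*Let $V_*\in(0,1)$ solve $1-V_*=\beta h(V_*)$.*

Let $\mathcal K_t$ be the set of $g$ consistent with the first $t$ measurements. The posterior $\nu_t$ is the Gaussian conditioned on $\mathcal K_t$. Write $\mu_t$ for its mean, $rV_t$ for the trace of its covariance, and $\bar x_t=w+s\mu_t/\sqrt r$. Define $\mu,V,\bar x$ in the same way for any conditioned Gaussian $\nu$ on $E$.

Given a fresh row $\Phi_0$, let $p$ be the density of $\langle\Phi_0,X\rangle$ for $g\sim\nu$. Let $P_l$ and $z_l$ be the mass and conditional mean of $I_l$ under $p$. Put
$$
\Psi=\sum_{l:P_l>0}\ \sum_{q\in\partial I_l}|q-z_l|\,p(q),\qquad \Xi=\sum_lP_l^{3/4}-1,
$$
and let $\bar\Psi,\bar\Xi$ be their averages over $\Phi_0$.

**Lemma 2. (One more measurement)** *We have $\bar\Psi+\bar\Xi\le C$, and $\bar\Psi+\bar\Xi\le Cs$ if $\|\bar x\|\ge1/2$. Along any sequence of conditioned Gaussians with $\|\bar x\|^2+s^2V\to1$, we have $\bar\Psi/s-h(V)\to0$.*

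*Proof:* Write $\langle\Phi_0,X\rangle=\omega+sU$, with $\omega=\langle\Phi_0,\bar x\rangle$ and $U=\langle\Phi_0,g-\mu\rangle/\sqrt r$. Let $\sigma^2=\operatorname{Var}(U\mid\Phi_0)$, and let $sD$ be the distance from $\omega$ to the thresholds.

By (F2), bin $l$ contributes at most $2P_l$ to $\Psi$. Suppose $D\ge2\sigma$. The bins not containing $\omega$ have total mass at most $\sigma^2/D^2$. The remaining bin has $|z_l-\omega|\le2s\sigma$, so by (F2) it contributes at most $Ce^{-cD/\sigma}$. In all cases, therefore, $\Psi+\Xi\le C\min\{1,\sigma^2/D^2\}^{3/4}$.

Let $\zeta$ be the component of $\Phi_0$ along $\bar x$ (along any direction if $\bar x=0$). Then $\omega=\|\bar x\|\zeta$ and $\mathbb E[\sigma^2\mid\zeta]\le V+\zeta^2/r$. Jensen's inequality gives
$$
\mathbb E[\Psi+\Xi\mid\zeta]\le C\min\{1,(V+\zeta^2/r)/D^2\}^{3/4}.\tag{4}
$$
Since $(1+\zeta^2)\varphi(\zeta)$ is bounded and $\int\min\{1,D^{-3/2}\}\,d\omega\le Cs$, the first two claims follow.

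For the last claim, pass to a subsequence with $V\to V_0$. If $V_0=0$, then $\|\bar x\|\to1$, and (4) with dominated convergence gives $\bar\Psi=o(s)$.

Suppose $V_0>0$. For independent $g,g'\sim\nu$, (F1) gives
$$\|g-\mu\|^2/r\to V_0,\qquad\langle g-\mu,g'-\mu\rangle/r\to0$$
in probability. The component of $(g-\mu)/\sqrt r$ in any given direction also tends to zero. So, conditionally on any bounded value of $\zeta$, the corresponding pair $(U,U')$ converges to $\mathcal N(0,V_0I_2)$. It follows that the characteristic function of $U$ given $\Phi_0$ converges in $L^2$ to that of $\mathcal N(0,V_0)$. The density of $U$ therefore converges, in probability, in the senses of (F2).

When $p$ is the $\mathcal N(\omega,u)$ density, telescoping gives
$$\Psi=\sum_l(z_l-\omega)\big(p(q_l)-p(q_{l+1})\big)=\sum_lP_l(z_l-\omega)^2/u.$$
This is the sum in (2), which settles case (i). In case (ii), substitute $\omega=q_l+st$ near each threshold. Then $\Psi$ converges to $\varphi(a)^2/(F(a)F(-a))$ with $a=t/\sqrt{V_0}$, and the density of $\omega$ converges to $\varphi(q_l)$. By (4) and dominated convergence, $\bar\Psi/s\to\kappa\sqrt{V_0}$. ■

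**Theorem 1. (Cell variance)** *In the local model, for every $\varepsilon>0$ there is $c>0$ such that $\Pr(|V_m-V_*|>\varepsilon)\le e^{-cr}$ for large $r$.*

*Proof:* Suppose not. Along a subsequence, one of the events $B=\{\pm(V_m-V_*)>\varepsilon\}$ has probability at least $e^{-\delta^2r}$, where $0<\delta\to0$. Let $P'$ be the law of the data given $B$, with expectation $\mathbb E'$. The pairs $(\Phi_i,y_i)$ remain exchangeable under $P'$.

Let $d_i$ be the mean conditional divergence of the $i$th pair under $P'$ from its original law, given the earlier pairs. The chain rule gives $\sum_id_i\le\delta^2r$. Hence some $t\in[(1-\delta)m,m]$ has $d_t\le\delta r/m\le C\delta s$.

*Step 1: applying Lemma 2 under $P'$.* The quantity $\|\bar x_i\|^2+s^2V_i$ is a conditional expectation of $\|X\|^2$. By Jensen's and Chernoff's inequalities, it deviates from 1 by any fixed amount with probability at most $e^{-cr}$. It therefore tends to 1 under $P'$ too.

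In case (ii), $\mathbb Ee^{\|\mu_i\|^2/4}\le2^{r/2}$ gives $\Pr(\|\bar x_i\|<1/2)\le2^{r/2}e^{-r/(64s^2)}$. This event has $P'$-probability $o(s)$. Thus in both cases, uniformly in $i$,
$$
\mathbb E'\bar\Xi(\nu_i)\le Cs,\qquad \mathbb E'\bar\Psi(\nu_i)=s\,\mathbb E'h(V_i)+o(s).\tag{5}
$$

*Step 2: a boundary identity.* Apply the divergence theorem on $\mathcal K_t$ to the field $(g-\mu_t)e^{-\|g\|^2/2}$. If $f_i$ is the density of $\langle\Phi_i,X\rangle$ under $\nu_t$, evaluated at endpoints from inside the bin, the result is
$$
r(1-V_t)=\sum_{i\le t}b_i,\qquad b_i=\sum_{q\in\partial I_{y_i}}|q-\langle\Phi_i,\bar x_t\rangle|\,f_i(q).
$$
By (F2), $0\le b_i\le2$. Under the original law, the mean of $b_t$ given the earlier pairs is $\bar\Psi(\nu_{t-1})$.

Apply (F3) conditionally to $\pm\sqrt\delta\,b_t$, using $e^u\le1+u+u^2$ for $|u|\le1$. This gives
$$|\mathbb E'b_t-\mathbb E'\bar\Psi(\nu_{t-1})|\le d_t/\sqrt\delta+2\sqrt\delta\,\mathbb E'\bar\Psi(\nu_{t-1})=o(s).$$
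Exchangeability and (5) now yield
$$
\mathbb E'(1-V_t)=\frac tr\,\mathbb E'b_t=\beta\,\mathbb E'h(V_{t-1})+o(1).\tag{6}
$$

*Step 3: returning to time $m$.* Put $\ell_j=-\log\nu_{j-1}(\mathcal K_j)$. Under the original law, $e^{\ell_j/4}$ has conditional mean $1+\bar\Xi(\nu_{j-1})$. So (F3) and (5) give $\mathbb E'\ell_j\le4d_j+Cs$. For $i\in\{t-1,t\}$, (F1) gives
$$
r\,\mathbb E'(\sqrt{V_m}-\sqrt{V_i})^2\le\mathbb E'W_2^2(\nu_m,\nu_i)\le2\sum_{j>i}\mathbb E'\ell_j=o(r).
$$
Hence (6) implies $\mathbb E'[1-V_m-\beta h(V_m)]\to0$. But $h$ is nondecreasing, so on $B$ the bracket has constant sign and absolute value at least $\varepsilon$. This is a contradiction. ■

Because the theorem holds along all sequences, it is uniform when $ms/r$ ranges over a compact subset of $(0,\infty)$. The same is true of the next lemma, which removes the Gaussian prior. An *orbit* means an orbit of the orthogonal maps of $E$ that fix $w$. From now on, $\mu=\mu_m$.

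**Lemma 3. (Fixed norm)** *For every $\varepsilon>0$ there are $\delta,c>0$ with the following property for large $r$. Let $g$ be uniform on an orbit with $|\|g\|^2/r-1|\le\delta$ and $\langle g,w\rangle^2\le\delta r$. Let $u$ be any randomized function of the data with $\|u\|\le3\sqrt r$. Then, with probability at least $1-e^{-cr}$,*
$$
\Big|\frac{\|g-\mu\|^2}r-V_*\Big|\le\varepsilon,\qquad\Big|\frac{\|\mu\|^2}r-(1-V_*)\Big|\le\varepsilon,\qquad|\langle g-\mu,u\rangle|\le\varepsilon r.\tag{7}
$$
*The first two bounds hold with this probability for each fixed $g$ on the orbit.*

*Proof:* For Gaussian $g$, (7) with $\varepsilon/2$ fails with probability at most $e^{-c_0r}$. This follows from Theorem 1, (F1), and the identity $\|\mu\|^2+rV_m=\mathbb E[\|g\|^2\mid\Phi,y]$.

Condition a Gaussian $g'$ to lie within $e^{-\delta r}$ of the orbit. By the normal and chi densities, this event has probability at least $e^{-C_0\delta r}$, with $C_0$ absolute. The nearest point $g$ of the orbit is uniform on it.

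If $\|X\|\ge1/2$, a measurement distinguishes $X$ from $X'$ with probability at most $C\|X-X'\|$. To see this, split $X'-X$ into parts parallel and orthogonal to $X$, and use the bounded density of $\langle\Phi_i,X\rangle$. So $g$ and $g'$ produce the same data except with probability $C\sqrt r\,e^{-\delta r}$.

Choosing $\delta$ small, with $C_0\delta<c_0/2$, proves (7). The last assertion follows from rotational invariance. ■

## IV. Centroid based Recovery

Assume $m,n\to\infty$ and $m/n\to\alpha\in[0,\infty]$. The decoder finds a direction from the centroid of the cell, and then fixes the scale with a Hamming distance. For $\alpha=0$, a normalized form of the linear decoder of [5], [6] is enough.

We estimate angles as in [20]. Fix a finite threshold $q$. If a unit vector $u$ makes angle $\vartheta$ with $x$, then $\langle\Phi_i,u\rangle$ and $\langle\Phi_i,x\rangle$ fall on opposite sides of $q$ with probability
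$$G(\vartheta)=\frac1\pi\int_0^\vartheta e^{-q^2/(1+\cos t)}\,dt.$$
This follows by differentiating the bivariate normal distribution function in its correlation. Define $\hat\vartheta(u)\in[0,\pi/2]$ by inverting $G$ at the fraction of disagreements in a fresh batch, truncated at $G(\pi/2)$.

Suppose $\alpha>0$, the batch has $\lfloor\eta m\rfloor$ rows, and $\vartheta\le\min\{\pi/2,Cn/m\}$. Since $G$ is bi-Lipschitz on $[0,\pi/2]$ and $\tau\sqrt n\asymp n/m$, Bernstein's inequality gives
$$
\Pr(|\hat\vartheta-\vartheta|>C\tau\sqrt t)\le2e^{-t},\qquad1\le t\le n.\tag{8}
$$

**Algorithm 1** Centroid decoder

**Input:** $\Phi$, $y$, a small constant $\eta$ and a large constant $K$.

**Output:** $\hat x$ and the bins $Q_s(\hat x_j)$. If a step is undefined, take $\hat x=0$.

1. If $\alpha=0$, let $f(l)$ be the mean of a standard normal conditioned on $I_l$. Return $\hat x=\sum_if(y_i)\Phi_i\big/\sum_if(y_i)^2$.
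2. Otherwise, work in a uniformly random orthonormal basis. Set aside three batches of $\lfloor\eta m\rfloor$ rows.
3. If $\alpha<\infty$, put $w=0$ and $s=1$.
4. If $\alpha=\infty$, find a unit $w_0$ and a real $b$ such that $\langle\Phi_i,w_0\rangle-b$ has the sign of $\langle\Phi_i,x\rangle-q$ throughout batch 1. Turn $w_0$ through the angle $4Kn/m$ to get $w$. Put $s=\hat\vartheta(w)$, using batch 2.
5. From the rows not set aside, compute the centroid $\bar x$ of the local model with $E=\mathbb R^n$. Put $u=\bar x/\|\bar x\|$.
6. Return $\hat x=u/\cos\hat\vartheta(u)$, using batch 3.

**Theorem 2. (Coordinate error)** *Fix $\varepsilon>0$ and let $T=o(\min\{m,n\})$. For suitable $\eta,K,C$ and large $m,n$, every unit $x$, every $j$ and every $1\le t\le T$ satisfy*
$$
\Pr\Big(|\hat x_j-x_j|>(1+\varepsilon)(1+C|x_j|)\,\tau\sqrt{2t}\Big)\le5e^{-t}.
$$
*One may take $C=0$ if $\alpha\in\{0,\infty\}$.*

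*Proof:* Let $\alpha=0$ and $S=\sum_if(y_i)^2$. Given $y$, the rows are independent conditioned Gaussians with means $f(y_i)x$. By (F1), $\hat x_j-x_j$ is then sub-Gaussian with variance parameter $1/S$. Since $\mathbb ES=mH(1)$, Hoeffding's inequality for $S$ and (3) finish this case.

Let $\alpha>0$, and let $\vartheta$ be the angle between $u$ and $x$. We claim that, for small $\eta$ and with probability $1-e^{-cn}$,
$$
\vartheta<\pi/2,\qquad\tan\vartheta\le(1+\varepsilon/2)\,\tau\sqrt n.\tag{9}
$$
If $\alpha<\infty$, Lemma 3 makes both $\|\bar x\|^2$ and $\langle x,\bar x\rangle$ arbitrarily close to $1-V_*$, with $\beta=(1-3\eta)\alpha$. So $\tan^2\vartheta$ is close to $V_*/(1-V_*)$, and (9) follows by continuity in $\beta$.

If $\alpha=\infty$, put $\delta=Kn/m$ and $z_i=\langle\Phi_i,x\rangle$. With probability $1-e^{-cn}$, each of $(q-\delta,q)$ and $(q,q+\delta)$ contains at least $\eta K\varphi(q)n/4$ values $z_i$ from batch 1. The components of these rows in $x^\perp$ are independent standard Gaussians. By the $\epsilon$-net theorem [21], $Cn$ such points meet every halfspace of Gaussian measure at least $F(-1)$, with probability $1-e^{-cn}$. So for large $K$ and every unit $e\perp x$, each group contains a row with $\langle\Phi_i,e\rangle>1$.

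Write $w_0=x\cos\psi+e\sin\psi$ with $\psi\in[0,\pi]$, and put $b'=q\cos\psi-b$. Then
$$\langle\Phi_i,w_0\rangle-b=(z_i-q)\cos\psi+\langle\Phi_i,e\rangle\sin\psi+b'.$$
Suppose $\psi\ge\pi/2$ or $\sin\psi>\delta$. If $b'\ge0$, a row of the lower group with $\langle\Phi_i,e\rangle>1$ receives the wrong sign. If $b'<0$, so does a row of the upper group with $\langle\Phi_i,e\rangle<-1$. Hence $\psi\le2\delta$, and the angle between $w$ and $x$ lies in $[2\delta,6\delta]$.

Apply (8) with $t$ a small multiple of $n$. With probability $1-e^{-cn}$, the ratio $s/\|x-w\|$ is as close to 1 as we wish. Then $g=\sqrt n(x-w)/s$ satisfies the conditions of Lemma 3, since $\langle g,w\rangle^2=o(n)$. If $m'$ rows are used in step 5, then $\beta=m's/n$ lies in a fixed compact subset of $(0,\infty)$, and $V_*\le(\beta\kappa)^{-2}$. Lemma 3 therefore gives
$$\|\bar x-x\|\le(1+\varepsilon/4)\,n/(\kappa m').$$
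Together with (3), this proves (9).

Finally, write $\hat x=A(x+e\tan\vartheta)$, where $A=\cos\vartheta/\cos\hat\vartheta$. The random basis makes $e$ uniform on the unit sphere of $x^\perp$. So $|e_j|\le\sqrt{2t/(n-1)}$ except with probability $2e^{-t}$. By (8) and (9), except with probability $2e^{-t}+e^{-cn}$ we have both (9) and
$$|A-1|\le C(n/m)\tau\sqrt t=o(1).$$
Substituting into $\hat x_j-x_j=(A-1)x_j+Ae_j\tan\vartheta$ proves the bound. When $\alpha=\infty$, the first term is $o(\tau\sqrt t)$. ■

## V. Recovery Error Bound

The converse needs the posterior of one coordinate far into its tails. Random projections of a measure with concentrated norms and overlaps are nearly Gaussian [22]. The next lemma is a moderate deviation form of this principle. Its lower tail estimate uses a convexity argument of Talagrand [15].

Let $L\to\infty$. Call a probability *negligible* if, for every fixed $K$, it is eventually at most $e^{-KL}$.

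**Lemma 4. (Random direction)** *Let $L=o(r)$, $V>0$ and $\varepsilon_r\to0$. Let $\rho$ be a probability measure on the ball of radius $C\sqrt r$ in $\mathbb R^r$. Suppose that, for independent $Y,Y'\sim\rho$, the event*
$$|\|Y\|^2/r-V|>\varepsilon_r\quad\text{or}\quad|\langle Y,Y'\rangle|>\varepsilon_rr\tag{10}$$
*has negligible probability. Fix $\delta>0$ and a compact interval $J$ of positive length. Then a uniform unit vector $e$ satisfies*
$$
\Big|\frac1L\log\rho\big(\langle Y,e\rangle\in\sqrt L\,J\big)+\min_{a\in J}\frac{a^2}{2V}\Big|\le\delta
$$
*except with negligible probability.*

*Proof:* Take $e=\xi/\|\xi\|$ with $\xi$ standard Gaussian. For fixed real $t$, put
$$Z=\int\exp\big(t\sqrt{L/r}\,\langle Y,\xi\rangle\big)\,d\rho(Y).$$
Integrating over $\xi$ and using (10) gives $\mathbb EZ^p=\exp(pt^2VL/2+o(L))$ for every fixed integer $p\ge1$. By Markov's inequality with large $p$, the event $\log Z>t^2VL/2+\delta L$ is negligible.

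For the lower tail, tilt $\rho$ by the integrand of $Z$. Let $\mathcal G$ be the set of $\xi$ for which $Z\ge\mathbb EZ/2$ and the tilted product measure gives (10) mass at most $e^{-L}$. The first condition has probability $e^{-o(L)}$ by the Paley–Zygmund inequality. The expectation of $Z^2$ times the tilted mass of (10) is negligible, and $\mathbb EZ\ge1$. Hence $\Pr(\mathcal G)\ge e^{-o(L)}$.

The squared gradient of $\log Z$ in $\xi$ is $t^2L$ times the tilted mean of $\langle Y,Y'\rangle/r$. It is therefore $o(L)$ on $\mathcal G$. For fixed $K$, Gaussian isoperimetry gives $\operatorname{dist}(\xi,\mathcal G)\le2\sqrt{KL}$ except with probability $e^{-KL}$. At such points, convexity of $\log Z$ gives $\log Z\ge t^2VL/2-o(L)$.

Thus $L^{-1}\log Z$ is arbitrarily close to $t^2V/2$ at any finite set of values of $t$, except with negligible probability. By the Gärtner–Ellis theorem [23], convergence for all $t$ implies a large deviation principle for $\langle Y,\xi\rangle/\sqrt{rL}$ with speed $L$ and rate $a^2/(2V)$. For given $J$ and $\delta$, closeness at finitely many $t$ suffices. Otherwise a diagonal sequence would converge at all rational $t$, hence at all $t$ by convexity, and contradict that theorem.

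Finally, any fixed deviation of $\|\xi\|/\sqrt r$ from 1 is negligible, because $L=o(r)$. ■

The sequence $\rho$ was arbitrary. So the conclusion is uniform over measures satisfying the hypotheses with common bounds.

**Lemma 5. (Hard prior)** *Let $\alpha\in(0,\infty]$, $\varepsilon\in(0,1)$, $L\to\infty$ and $\Delta\le(1-\varepsilon)\tau\sqrt{2L}$. Consider either*

*(A) $M=1$ and $L=o(n)$, or*

*(B) $M=\lfloor n/\log^2n\rfloor$ and $L=\log n$.*

*There are a two-level $Q_s$ and a prior on $\mathbb S^{n-1}$ under which $x_1,\dots,x_M$ are $O(\tau\sqrt L)$ and have margins above $\Delta$. Every decoder errs on at least one of them with probability at least $e^{-L}$ in case (A), for large $n$, and $1-o(1)$ in case (B). In case (B), all $n$ margins exceed $\Delta$ with probability $1-o(1)$.*

*Proof:* *Step 1: the prior.* If $\alpha<\infty$, use case (i) of the local model with $E=\mathbb R^n$. If $\alpha=\infty$, let $E$ be the span of the first $n-1$ coordinate vectors, $s=\beta n/m$, and $w=(0,\dots,0,\sqrt{1-s^2})$.

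Write $V=V_*$ and $\sigma^2=V/(1-V)$. Then $s^2\sigma^2/r\sim\tau^2$ in the first case, and $s^2\sigma^2/r\sim(1-V)\tau^2$ in the second. Taking $\beta$ large in the second case, we may assume $s\sigma/\sqrt r\ge(1-\varepsilon/4)\tau$.

Let $\pi_0$ be the uniform law of $g$ on the sphere of radius $\sqrt r$ in $E$. Under $\pi_0$, $X$ is a unit vector. Put
$$D=(1-\varepsilon/2)\sqrt2\,\sigma,\qquad A=D+3,\qquad a_0=A-D,\qquad a_1=A+D.$$
For a small fixed $\delta$ and $\theta\in\{0,1\}^M$, let
$$\mathcal C_\theta=\{g:\ |g_j/\sqrt L-a_{\theta_j}|\le\delta\text{ for all }j\le M\}.$$
The prior has density proportional to $\sum_\theta\exp(\frac L2\sum_ja_{\theta_j}^2)\mathbf 1_{\mathcal C_\theta}$ with respect to $\pi_0$. The boundary of $Q_s$ is $As\sqrt{L/r}$. For small $\delta$, the first $M$ margins exceed $\Delta$, and the corresponding bins are given by $\theta$.

In case (B), the other coordinates of $g$ are at most $2\sqrt L$ in absolute value with probability $1-o(1)$. If $\alpha=\infty$, then also $X_n\to1$. This proves the claims about margins.

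Since $ML=o(r)$, the marginal densities of the sphere give $\pi_0(\mathcal C_\theta)\ge e^{-CML}$. They also show that each of the $M$ constraints has probability at least $e^{-CL}$ given the others.

*Step 2: posterior odds.* Fix $\theta$ and $j\le M$. Let $\pi'$ be $\pi_0$ conditioned on all constraints of $\mathcal C_\theta$ except the $j$th, and let $\nu'$ be its posterior.

Apply Lemma 3 under $\pi_0$ with $u=g'-\mu$, where $g'$ is drawn from $\nu'$. Set $u=0$ if this is undefined or longer than $3\sqrt r$. Under $\pi_0$ the direction of $\mu$ is uniform. So $\sum_{i\le M}\mu_i^2$ exceeds any fixed multiple of $r$ with exponentially small probability. Since $\pi'\le e^{o(r)}\pi_0$, these bounds all persist under $\pi'$, where $g$ and $g'$ are conditionally independent draws from $\nu'$.

Let $E'\subseteq E$ be spanned by coordinate $j$ and the coordinates beyond $M$. Let $\rho$ be the law, under $\nu'$, of the projection of $g-\mu$ on $E'$. Let the tolerances above tend to zero slowly, and use Markov's inequality. Then $\rho$ satisfies the hypotheses of Lemma 4 outside a negligible set of data.

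The prior $\pi'$ and the rows of $\Phi$ are invariant under orthogonal maps of $E'$. Hence so is the law of $\rho$, and coordinate $j$ may be treated as a uniform direction. Apply Lemma 4 to a finite grid of intervals. Except with negligible probability, whenever $\mu_j/\sqrt L$ lies in a fixed bounded range,
$$
\frac1L\log\nu'\big(|g_j/\sqrt L-a|\le\delta\big)=-\frac{(a-\mu_j/\sqrt L)^2}{2V}+O(\delta),\qquad a\in\{a_0,a_1\}.
$$
The exceptional probability stays negligible after conditioning on the $j$th constraint and summing over $j\le M\le e^L$. This is uniform in $\theta$.

Let $\theta^j$ be $\theta$ with bit $j$ flipped, and put $z_j=\mu_j/((1-V)\sqrt L)$. Including the prior weights gives, for bounded $z_j$,
$$
\frac1L\log\frac{\Pr(\theta^j\mid\Phi,y)}{\Pr(\theta\mid\Phi,y)}=\frac{(a_{1-\theta_j}-a_{\theta_j})(z_j-A)}{\sigma^2}+O(\delta).\tag{11}
$$

*Step 3: a crossing.* Given $g$, write $\mu=\lambda g+\lambda'\sqrt r\,e$ with $\lambda'\ge0$. By invariance, $e$ is uniform on the unit sphere of $E\cap g^\perp$ and independent of $(\lambda,\lambda')$. Lemma 3 gives $\lambda\to1-V$ and $\lambda'^2\to V(1-V)$ in probability. So, on an event of probability $1-o(1)$ independent of $e$,
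$$z_j=a_{\theta_j}+O(\delta)+(\sigma+o(1))\sqrt{r/L}\,e_j.$$
Suppose $\sqrt{r/L}\,e_j$ has the sign of $A-a_{\theta_j}$ and absolute value in $[\sqrt2(1-\varepsilon/4),2]$. Then $z_j$ is bounded and passes $A$ by at least $\sqrt2\sigma\varepsilon/4-O(\delta)$. For small $\delta$, (11) is positive.

In case (A), this condition on $e_1$ has probability $\exp(-(1-\varepsilon/4)^2L+o(L))$, which is much larger than $e^{-L}$.

In case (B), obtain $e$ by projecting and normalizing a standard Gaussian $\xi$. Then $\sqrt r\,e_j=(1+o_P(1))\xi_j+o_P(1)$, uniformly in $j\le M$. Since $M=n^{1-o(1)}$, the condition holds for some $j$ with probability $1-o(1)$.

The Bayes optimal decoder chooses a posterior mode, so it fails whenever (11) is positive. ■

**Theorem 3. (Quantized recovery bound)** *Let $m,n\to\infty$ with $m/n\to\alpha\in[0,\infty]$. Suppose*
$$L=\frac{\Delta^2}{2\tau^2}\to\infty,\qquad L=o(\min\{m,n\}).$$
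*For each $\varepsilon\in(0,1)$, the following hold for large $m,n$.*

*(a) For every $Q_s$, every unit $x$ and every $x_j$ with margin above $\Delta$, Algorithm 1 with suitable constants satisfies*
$$\Pr\big(Q_s(\hat x_j)\ne Q_s(x_j)\big)\le\exp\Big(-\frac{(1-\varepsilon)L}{(1+C|x_j|)^2}\Big).$$
*Here $C$ depends only on $\varepsilon,\alpha,Q$, and $C=0$ if $\alpha\in\{0,\infty\}$.*

*(b) There is a two-level $Q_s$ for which every decoder errs at coordinate 1 with probability at least $e^{-(1+\varepsilon)L}$ on some unit $x$. This $x$ can be chosen so that $x_1$ has margin above $\Delta$ and $|x_1|=O(\Delta)=o(1)$.*

*Proof:* For (a), apply Theorem 2 with a smaller tolerance $\varepsilon'$ and $t=L/((1+\varepsilon')(1+C|x_j|))^2$.

For (b) with $\alpha>0$, apply Lemma 5(A) with tolerance $\varepsilon'$ and with $L/(1-\varepsilon')^2$ in place of $L$. If $\alpha=0$, restrict to signals supported on the first $Km$ coordinates, where $K$ is a large fixed integer. The other columns carry no information, so the case $\alpha=1/K$ applies. As $K\to\infty$, its value of $m\tau^2$ tends to $1/H(1)$, which agrees with (3). ■

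**Theorem 4. (Amount of measurements)** *Let $n\to\infty$ and $\Delta=\Delta_n\to0$. Define $m_*$ by (1), and fix $\varepsilon\in(0,1)$.*

*(a) If $m\ge(1+\varepsilon)m_*$, there is an estimator $\tilde x$ with*
$$\inf_{x\in\mathbb S^{n-1}}\Pr(\|\tilde x-x\|_\infty\le\Delta)\to1.$$
*On this event, for every $Q_s$, it gives the correct bin of every coordinate with margin above $\Delta$.*

*(b) If $m\le(1-\varepsilon)m_*$, there is a two-level $Q_s$, depending on $n$, with*
$$\sup_{\text{decoders}}\ \inf_x\ \Pr(\text{all }n\text{ bins are correct})\to0.$$
*The infimum is over unit vectors whose margins all exceed $\Delta$. In particular, every estimator has $\inf_{x\in\mathbb S^{n-1}}\Pr(\|\tilde x-x\|_\infty\le\Delta)\to0$.*

*Proof:* Both claims concern minimax probabilities, so we may pass to subsequences with $m/n\to\alpha\in[0,\infty]$. In (b) we first take $m=\lfloor(1-\varepsilon)m_*\rfloor$, since measurements can be discarded. The bound $m_*\ge\frac12\min\{n,\Lambda/\Delta^2\}$ gives $\log n=o(\min\{m,n\})$.

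With $u=n\tau^2$, Definition 1 reads
$$m/n=1\big/\big[(1+u)H(u/(1+u))\big].$$
Thus $m_*$ corresponds to $\tau\sqrt\Lambda=\Delta$. By Lemma 1, $\log(m/n)$ is a decreasing continuous function of $\log u$ that is asymptotically affine at both ends. It is therefore uniformly continuous. So for some fixed $\gamma>0$,
$$
\tau\sqrt\Lambda\le(1-\gamma)\Delta\ \text{ in (a)},\qquad\tau\sqrt\Lambda\ge(1+\gamma)\Delta\ \text{ in (b)}.\tag{12}
$$

*Part (a).* Take $\hat x$ from Theorem 2 with a small tolerance $\delta$, and put
$$a=(1+\delta)^3\tau\sqrt{2\log n},\qquad b=(1+\delta)^3\tau\sqrt{2\log N}.$$
With probability $1-o(1)$, all coordinate errors are at most $a$, and those with $|x_j|>\delta\Delta$ are at most $b$. This follows from three union bounds:

- For coordinates with $C|x_j|\le\delta$, take $t=(1+\delta)\log n$.
- For those among them with $|x_j|>\delta\Delta$, of which there are at most $N/\delta^2$, take $t=(1+\delta)\log N$.
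- For the $O(1)$ coordinates with $C|x_j|>\delta$, take $t=(\log N)/(1+C)^2$.

Now set
$$\tilde x_j=\operatorname{sign}(\hat x_j)\big(|\hat x_j|-(a-b)/2\big)_+.$$
Whether or not $|x_j|>\delta\Delta$, its error is at most
$$(a+b)/2+2\delta\Delta=(1+\delta)^3\tau\sqrt\Lambda+2\delta\Delta.$$
By (12), this is below $\Delta$ for small $\delta$.

*Part (b) for $\alpha>0$.* Since $\Lambda\le2\log n$, (12) lets us apply Lemma 5(B). Conditioning the prior on all margins exceeding $\Delta$ changes probabilities by $o(1)$.

*Part (b) for $\alpha=0$.* Now $n\Delta^2/\log n\to\infty$ and $N=\Delta^{-2}$. As in [12], we hide spikes in a dense background.

Let $S$ be a uniform subset of $T=\{1,\dots,\lfloor n/2\rfloor\}$ of size $M=\lfloor N/\log N\rfloor$. Put $x_j=a:=(2+\gamma)\Delta$ on $S$ and $x_j=0$ on $T\setminus S$. The remaining coordinates are uniform on the sphere of radius $\sqrt{1-Ma^2}\to1$. They are all $o(\Delta)$ with probability $1-o(1)$. With the boundary at $a/2$, all margins then exceed $\Delta$, and success requires finding $S$.

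An $m$-dimensional projection of a uniform point on $\sqrt{n'}\,\mathbb S^{n'-1}$ is within $O(m/n')$ of a standard Gaussian in total variation [24]. Also, the normalized row Gram matrix of the background block of $\Phi$ tends to $I_m$ in operator norm. At cost $o(1)$, we may therefore replace the background's contribution to $\Phi x$ by $\zeta+\sigma\xi$. Here $\xi$ is an independent standard Gaussian, $\sigma\to1$ is deterministic, and $\|\zeta\|^2=o_P(m)$. The vector $\zeta$ is independent of $S$ and of the columns in $T$. Reveal $\zeta$ to the decoder.

Up to an additive constant, the log posterior of $S$ is
$$
\ell(\omega)=\sum_i\ell_{y_i}(\omega_i),\qquad\omega=\zeta+a\sum_{j\in S}\Phi^j,\qquad\ell_l(t)=\log\Pr(t+\sigma\xi_1\in I_l).
$$
By (F1), $-\sigma^{-2}\le\ell_l''\le0$. At $t=0$ and $\sigma=1$, both $(\ell_l')^2$ and $-\ell_l''$ average to $H(1)$ over the normal bin probabilities. At the true $S$, $\|\omega\|^2=o_P(m)$, so the bin frequencies converge to these probabilities. Hence $\|\nabla\ell\|^2/m\to H(1)$ in probability. Put $e=\nabla\ell/\|\nabla\ell\|$.

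Let $\bar\Phi$ be the average of the columns in $S$. Given $\Phi,S,\zeta$, the entries of $\nabla\ell$ are independent and centered, with variances at most $\sigma^{-2}$. Since $\|\bar\Phi\|^2=O_P(m/M)$, we get $\langle\bar\Phi,e\rangle=o_P(1)$.

Now condition on $S,\zeta,\omega,y$. The columns in $T\setminus S$ are independent standard Gaussians. Those in $S$ can be written as $\bar\Phi+W^j-\bar W$, where the $W^j$ are further independent standard Gaussians with average $\bar W$.

Choose $j\in T\setminus S$ maximizing $\langle\Phi^j,e\rangle$, and $j'\in S$ minimizing $\langle W^{j'},e\rangle$. Then $u=\Phi^j-\Phi^{j'}$ satisfies
$$\langle u,e\rangle=(1+o_P(1))\big(\sqrt{2\log n}+\sqrt{2\log N}\big)=(2+o_P(1))\sqrt\Lambda.$$
The selection does not affect components orthogonal to $e$. So $u$ equals an $\mathcal N(0,2I_m)$ vector independent of $(\omega,y)$, plus a remainder of squared norm $O_P(\log n+m/M)=o_P(m)$.

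All points between $\omega$ and $\omega+au$ have squared norm $o_P(m)$. Also, $\ell_l''$ is bounded and jointly continuous in $(t,\sigma)$. Taylor's formula and the law of large numbers therefore give
$$
\ell(\omega+au)-\ell(\omega)=(2+o_P(1))\,a\sqrt{mH(1)\Lambda}-(1+o_P(1))\,a^2mH(1).
$$
By (3) and (12), this is positive with probability $1-o(1)$. Exchanging $j'$ for $j$ then increases the posterior, so the Bayes optimal decoder fails. ■

*Remark:* Theorem 3 leaves the exact exponent open when $0<\alpha<\infty$ and $|x_j|$ is of constant order. Theorem 4 has no such restriction, because a unit vector has only boundedly many coordinates of that size. We have analyzed the exact centroid and make no claim about its running time.

## VI. Phase Diagram and Trade-offs

### A. Three regimes

Lemma 1 turns (1) into the following expressions.

| Margin | Asymptotic threshold $m_*$ |
|---|---|
| $n\Delta^2\gg\log n$ | $\dfrac{(\sqrt{\log n}+\sqrt{\log\Delta^{-2}})^2}{2H(1)\Delta^2}$ |
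| $n\Delta^2\sim2u\log n$, $u>0$ fixed | $\dfrac{n}{(1+u)H(u/(1+u))}$ |
| $n\Delta^2\ll\log n$ | $\dfrac{\sqrt{2n\log n}}{\kappa\Delta}$ |

The last row includes margins $\Delta\asymp n^{-1/2}$, the scale of the entries of a dense unit vector. There the threshold has order $n\sqrt{\log n}$, whereas the count in [4] is at least of order $n\log n$. The gap grows without bound as $\Delta\sqrt n\to0$.

### B. Trade-off between k and d

Take $d\to\infty$ equal signal bins on $[-1,1]$, with a margin that is a fixed fraction of the bin width. Theorem 4 shows that $O(\min\{d^2\log n,\ d\sqrt{n\log n}\})$ measurements suffice. The cost is thus only linear in $d$ at high recovery resolution.

The value of measurement resolution also depends on the regime, with $k$ fixed before $n\to\infty$. In the first row, $1-H(1)$ is the mean squared distortion of $Q$ for a standard normal input and centroid reconstruction. The Lloyd–Max quantizer, shown in [6] to be best for linear recovery, is therefore also best when every decoder is allowed. Since the sign quantizer has $H(1)=2/\pi$, no choice of $k$ saves more than a factor $\pi/2$ over it.

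In the last row, $\kappa$ grows linearly with $k$ for equally spaced thresholds in a fixed interval. There, for large $k$, each extra bit per measurement roughly halves the number of measurements.
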